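\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title{Evaluating ensemble forecasts beyond kernel scores:\\ fair extensions of weighted distances on doubling spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernel scores, such as the continuous ranked probability score and the energy score, can be estimated without bias from an ensemble, and they reduce to an interpretable loss when the forecast is a single point. That loss must be conditionally negative definite, which in general excludes errors weighted by the impact of the outcome, the maximum error over several locations, and geodesic distances. We show that this restriction can be removed by letting more than two independent ensemble members interact. Let $\ell$ be a Borel loss on a doubling metric space that is comparable to the metric and Lipschitz in the forecast. It need not be symmetric, or continuous in the outcome. For every $0<\beta<2$, we construct a strictly fair score for ensembles of a fixed finite size that reduces exactly to $\ell^\beta$ for point forecasts. For $\beta\geq2$, such a score need not exist. We also quantify the ensemble size required. For outcome-weighted kernel scores on arbitrary spaces, with weights between $1/K$ and $1$, the worst-case order is $\sqrt K$. For the maximum error on $\R^d$, it is $d^{1/4}$ up to a factor $\sqrt{\log d}$.
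\end{abstract}

\section{Introduction}

Forecast users can often say how costly it is to predict $z$ when the outcome is $y$. To evaluate probabilistic forecasts on their behalf, this loss $L(z,y)$ has to be turned into a scoring rule $S(P,y)$, where $P$ is a distribution on the outcome space $\X$. We take lower scores to be better, and write $S(P,Q)=\E_Q[S(P,Y)]$. The rule is proper with respect to a class $\mathcal M$ if
\[
S(Q,Q)\leq S(P,Q)\qquad\text{for all }P,Q\in\mathcal M,
\]
and strictly proper if equality forces $P=Q$.

\bigskip

The standard solution applies when the loss is a conditionally negative definite (c.n.d.) kernel $\gamma$ that vanishes on the diagonal. Here, c.n.d.\ means that $\gamma$ is symmetric and $\sum_{i,j}c_ic_j\gamma(x_i,x_j)\leq0$ whenever $\sum_ic_i=0$. The kernel score
\[
S_\gamma(P,y)=\E_P[\gamma(X,y)]-\tfrac12\E_P[\gamma(X,X')],
\]
with $X,X'\sim P$ independent, is then proper under a moment condition \citep{GR07}. It equals $\gamma(z,y)$ for the point forecast $P=\delta_z$, so deterministic and probabilistic forecasts are assessed on one scale. It also has an unbiased estimator based on two draws from $P$, so it can be used when only an ensemble is available. The continuous ranked probability score (CRPS) and the energy scores arise from $\gamma(z,y)=\|z-y\|_2^\beta$ with $0<\beta<2$.

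\bigskip

\citet{AGZ} direct kernel scores towards high-impact events by transforming the kernel in ways that keep it c.n.d. Two of their observations mark the limits of this approach. First, the outcome-weighted CRPS of \citet{HK17} reduces to the loss $w(y)|z-y|$, which is asymmetric for a non-constant weight $w$, so no kernel score has this loss. Second, a weight function determines the kernel of the threshold-weighted CRPS, but in higher dimensions their construction needs a chaining function that the weight does not supply. Other natural losses meet the same obstacle. No positive power of the maximum error $\|z-y\|_\infty$ is c.n.d.\ in three or more dimensions \citep{Mis89}. Nor is the geodesic distance c.n.d.\ on a closed manifold of dimension at least two that is not simply connected \citep{Venet}, such as the torus formed by two wind directions.

\bigskip

This paper asks which losses can be reached by any proper score that is computable from an ensemble. Throughout, $\X$ is a measurable space whose singletons are measurable, and a \emph{loss} is a measurable function $L:\X\times\X\to[0,\infty)$ with $L(y,y)=0$. The notion of fairness below is that of \citet{Ferro}, for independent members.

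\begin{defin}
An \emph{$M$-member score} is a measurable function $s:\X^M\times\X\to\R$ that is symmetric in its first $M$ arguments. It is \emph{(strictly) fair} with respect to $\mathcal M$ if it is integrable under $P^M\otimes Q$ for all $P,Q\in\mathcal M$ and the scoring rule
\[
S(P,y)=\E_P[s(X_1,\dots,X_M;y)],\qquad X_1,\dots,X_M\sim P\text{ independent},
\]
is (strictly) proper with respect to $\mathcal M$. It \emph{extends} $L$ if $s(z,\dots,z;y)=L(z,y)$ for all $z,y\in\X$.
\end{defin}

\begin{defin}
Let $(\X,\rho)$ be a metric space and let $K\geq1$. A Borel loss $\ell$ is a \emph{$K$-weighted distance} if
\begin{equation}\label{eq:wd}
\ell(z,y)\geq\rho(z,y)/K\qquad\text{and}\qquad|\ell(z,y)-\ell(z',y)|\leq\rho(z,z')\qquad\text{for all }z,z',y\in\X.
\end{equation}
\end{defin}

Examples are the metric $\rho$ itself, any metric between $\rho/K$ and $\rho$, and $w(y)\rho(z,y)$ for any Borel weight $w:\X\to[1/K,1]$. A metric space is \emph{doubling}, with dimension at most $d\geq1$, if every ball is covered by $2^d$ balls of half the radius. This includes all finite metric spaces, all subsets of finite-dimensional normed spaces, and all compact Riemannian manifolds. Our main result is the following.

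\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] Let $\ell$ be a $K$-weighted distance on a doubling space of dimension at most $d$, and let $0<\beta<2$. For some $M$ depending only on $K$, $d$ and $\beta$, there is an $M$-member score that extends $\ell^\beta$ and is strictly fair with respect to all distributions with a finite moment of order $\beta$.
\item[(ii)] For every $\beta\geq2$, there is a doubling space $(\X,\rho)$ on which no score, with any number of members, extends $\rho^\beta$ and is fair with respect to the finitely supported distributions.
\end{enumerate}
\end{theorem}

Thus the energy scores have counterparts, over their whole range of exponents, for every weighted distance on every doubling space. The Lipschitz condition is close to necessary: if a loss has a fair extension and is positive off the diagonal, then its square root satisfies Equation \ref{eq:wd} for some metric.

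\bigskip

Several earlier results are related. \citet{Ferro} characterises fair scores for binary outcomes. \citet{FKW} show that, on a finite space, the proper scores that can be estimated without bias from $M$ draws are those that are polynomials of degree at most $M$ in the forecast. Neither prescribes the loss for point forecasts. \citet{Gne12} and \citet{WZ25} discuss the link between c.n.d.\ losses and kernel scores, and \citet{HBS26} obtain strictly proper scores on graphs by using resistance and diffusion kernels in place of the shortest-path distance. Scoring the Bayes act of a forecast gives a proper rule for quite general losses \citep{BG20}, but typically one that is neither strictly proper nor polynomial. Finally, the embedding theorem of \citet{Ass83} yields a kernel score whose loss is within a constant factor of $\rho^\beta$. Such a factor can erase a bounded weighting altogether, and the work in Theorem \ref{thm:main} lies in removing it. Assouad's sum over scales is one ingredient of our proof.

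\bigskip

Section \ref{sec:fair} describes the structure of fair extensions and identifies kernel scores as the case of two members. Section \ref{sec:making} presents the construction. Section \ref{sec:weighted} treats weighted and multivariate scores, with upper and lower bounds on the ensemble size, and Section \ref{sec:disc} discusses what remains open. The proofs are collected in the appendix. The letters $C$ and $c$ denote positive constants that may change from line to line, and that are universal apart from any dependence shown by a subscript.

\section{Fair extensions of a loss}\label{sec:fair}

\subsection{Definitions and properties}

Let $M(L)$ be the least $M\geq2$ for which some $M$-member score extends $L$ and is fair with respect to the finitely supported distributions, with $M(L)=\infty$ if there is none. Put
\[
\mathcal L_M=\{L:M(L)\leq M\},\qquad\mathcal M_L=\{P:\E_P[L(z,X)]<\infty\text{ for all }z\in\X\}.
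\]
A fair score can be applied to any larger ensemble by averaging it over subsets of the members. The next proposition adapts the representation of proper scores by concave entropies \citep{GR07} and the polynomial characterisation of \citet{FKW} to our setting.

\begin{propo}\label{prop:structure}
Let $M\geq2$.
\begin{enumerate}
\item[(i)] A loss $L$ belongs to $\mathcal L_M$ if and only if $L(z,y)=Mh(z,\dots,z,y)$ for a symmetric measurable function $h:\X^M\to\R$ such that $H(P)=\E_P[h(X_1,\dots,X_M)]$ is concave on the finitely supported distributions. In that case,
\begin{equation}\label{eq:score}
s(x_1,\dots,x_M;y)=\sum_{i=1}^Mh(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_M)-(M-1)h(x_1,\dots,x_M)
\end{equation}
extends $L$ and is fair with respect to $\mathcal M_L$.
\item[(ii)] The class $\mathcal L_M$ is closed under non-negative multiples and pointwise convergent countable sums.
\item[(iii)] The class $\mathcal L_2$ consists of the c.n.d.\ losses, and the associated scoring rules are the kernel scores.
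\end{enumerate}
\end{propo}

From now on, fair extensions are taken in the form of Equation \ref{eq:score}. Three members already give something new. On $\X=\{0,1\}$, the entropy $H=p-p^3$, with $p=P(\{1\})$, has $L(0,1)=1$ and $L(1,0)=2$.

\subsection{Restrictions imposed by the ensemble size}

\begin{propo}\label{prop:necessary}
Let $S$ be the scoring rule of a fair $M$-member extension of $L$. Then, for all $z,y\in\X$ and $P\in\mathcal M_L$,
\begin{gather}
L(y,z)\leq(M^2-1)L(z,y),\label{eq:asym}\\
\Big|\sqrt{S(P,y)}-\sqrt{L(z,y)}\Big|\leq\frac{M^2}{2}\sqrt{\E_P[L(z,X)]}.\label{eq:cont}
\end{gather}
\end{propo}

Equation \ref{eq:cont} shows that the score is close to $L(z,y)$ for every forecast that is sufficiently concentrated near $z$. It also constrains the loss. Suppose that $L$ is positive off the diagonal, put $\ell=\sqrt L$, and take $P=\delta_{z'}$. Then $\ell$ satisfies Equation \ref{eq:wd} with $K=M^2/2$ for the metric
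\begin{equation}\label{eq:metric}
(z,z')\mapsto\sup_y|\ell(z,y)-\ell(z',y)|.
\end{equation}
Combined with Theorem \ref{thm:main}, this characterises the losses with fair extensions, among those comparable to a power of a doubling metric, up to an arbitrarily small change of exponent.

\begin{coro}\label{cor:char}
Let $(\X,\rho)$ be doubling, and let $L$ be a Borel loss lying between two positive multiples of $\rho^\alpha$ for some $\alpha>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $M(L^\theta)<\infty$ for every $0<\theta<1$.
\item[(b)] For every $0<\theta<1/2$, there is a $K$ such that $|L(z,y)^\theta-L(z',y)^\theta|\leq KL(z,z')^\theta$ for all $z,z',y$.
\end{enumerate}
\end{coro}

\section{Making fair scores from distances}\label{sec:making}

The construction has two building blocks. Each produces a penalty $a(z)^2b(y)$ for forecasting in one region when the outcome falls in another. The penalty comes with additional c.n.d.\ terms, and the essential point is that these terms do not depend on $b$.

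\begin{propo}\label{prop:blocks}
Let all the functions below be bounded, non-negative and measurable.
\begin{enumerate}
\item[(i)] If $ab=0$ and $b\leq\lambda$, where $\lambda\geq1$, then the loss
\[
a(z)^2b(y)+(a(z)-a(y))^2
\]
belongs to $\mathcal L_M$ for every $M\geq C\sqrt\lambda$.
\item[(ii)] Let $(a_i,b_i)$ be a countable family with $\sum_ia_i^2\leq\psi^2$, $b_i\leq1$ and $\psi b_i=0$. For every $\theta>0$, the loss
\[
\sum_ia_i(z)^2b_i(y)+2\theta\sum_i(a_i(z)-a_i(y))^2+\frac{294}{\theta}(\psi(z)-\psi(y))^2
\]
belongs to $\mathcal L_4$.
\end{enumerate}
\end{propo}

To split a loss into such penalties, we use partitions of unity.

\begin{defin}
A separable metric space $(\X,\rho)$ has \emph{partition constant} $\Lambda\geq2$ if, for every $r>0$, there are countably many functions $\varphi_i:\X\to[0,1]$ such that each set $\{\varphi_i>0\}$ has diameter at most $r$ and
\[
\sum_i\varphi_i(x)^2=1,\qquad\sum_i(\varphi_i(x)-\varphi_i(x'))^2\leq\Lambda^2\rho(x,x')^2/r^2\qquad\text{for all }x,x'\in\X.
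\]
\end{defin}

Estimates of the following kind are standard in metric geometry.

\begin{propo}\label{prop:partition}
A doubling space of dimension at most $d$ has partition constant $Cd$. With either the Euclidean norm or the maximum norm, $\R^d$ has partition constant $\pi\sqrt d$.
\end{propo}

Part (i) of Theorem \ref{thm:main} is therefore a special case of the next result.

\begin{theorem}\label{thm:general}
Let $\ell$ be a $K$-weighted distance on a space with partition constant $\Lambda$, and let $0<\beta<2$. For some $M$ depending only on $K$, $\Lambda$ and $\beta$, there is an $M$-member score that extends $\ell^\beta$ and is strictly fair with respect to all distributions with a finite moment of order $\beta$. If $\beta=1$, one can take
\[
M\leq C\sqrt{\Lambda(K+\log\Lambda)}.
\]
\end{theorem}

The proof writes any sufficiently regular loss $F$ as a sum of penalties over all scales. Proposition \ref{prop:blocks} then gives $F+B\in\mathcal L_M$, where the c.n.d.\ kernel $B$ is the same for all such $F$ and becomes small as $M$ grows. Choosing $F=\ell^\beta-B$ makes the extension exact.

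\begin{remark}
The quantile loss $L(z,y)=(\one\{y\leq z\}-\alpha)(z-y)$ on $\R$, with $1/2\leq\alpha<1$, is a weighted distance with $K=1/(1-\alpha)$. By Theorem \ref{thm:general} and Equation \ref{eq:asym},
\[
(1-\alpha)^{-1/2}\leq M(L)\leq C(1-\alpha)^{-1/2}.
\]
Hence the dependence on $K$ in the bound for $\beta=1$ is optimal.
\end{remark}

\section{Weighted and multivariate ensemble scores}\label{sec:weighted}

\subsection{Outcome-weighted kernel scores}

Multiplying a proper score by a weight $w(y)$ generally destroys propriety \citep{GRan11,Lerch17}. The remedy of \citet{HK17} is to re-weight the forecast too. For a kernel score, this gives
\[
\mathrm{ow}S_\gamma(P,y;w)=w(y)S_\gamma(P_w,y),\qquad\dd P_w=\frac{w\dd P}{\E_P[w(X)]}.
\]
Because of the normalising constant, this is in general not a polynomial in $P$, and then it has no unbiased estimator based on a fixed number of members. When the weight is bounded away from zero, there is nonetheless a fair score that agrees with it for point forecasts and approximates it for all forecasts. No condition on the dimension is needed.

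\begin{theorem}\label{thm:ow}
Let $\gamma$ be a c.n.d.\ loss on $\X$, let $w:\X\to[0,1]$ be measurable, and put $L(z,y)=w(y)\gamma(z,y)$.
\begin{enumerate}
\item[(i)] Suppose that $w\geq1/K$, and let $0<\varepsilon<1$. There is a score with $M\leq C_\varepsilon\sqrt K$ members that extends $L$, is fair with respect to $\mathcal M_\gamma$, and satisfies
\[
|S(P,y)-\mathrm{ow}S_\gamma(P,y;w)|\leq\varepsilon\,w(y)\{S_\gamma(P,y)+S_\gamma(P_w,y)\}
\]
for all $P\in\mathcal M_\gamma$ and $y\in\X$. It is strictly fair if $S_\gamma$ is strictly proper with respect to $\mathcal M_\gamma$.
\item[(ii)] If $\gamma(z,y)>0$ and $w(y)>0$, then $M(L)^2\geq1+w(y)/w(z)$. In particular, $M(L)=\infty$ if also $w(z)=0$.
\end{enumerate}
\end{theorem}

For the CRPS or the energy score, making some outcomes $K$ times as important as others therefore requires a number of members of order exactly $\sqrt K$.

\subsection{Threshold weighting without a chaining function}

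\citet{AGZ} show that the kernel of the threshold-weighted CRPS is $|\int_z^yw(x)\dd x|$, which is the weighted length of the path from $z$ to $y$. For a Borel weight on $\R^d$, the analogous loss is
\[
\rho_w(z,y)=\inf_\Gamma\int_\Gamma w(x)\,|\mathrm dx|,
\]
where $\Gamma$ ranges over the rectifiable paths from $z$ to $y$. If interest is confined to a non-empty open set $A\neq\R^d$, one can instead make movement outside $A$ free of charge:
\[
\rho_A(z,y)=\min\{\|z-y\|_2,\ \mathrm{dist}(z,A^c)+\mathrm{dist}(y,A^c)\}.
\]
For $A=(t,\infty)$, this is the familiar kernel $|\max(z,t)-\max(y,t)|$. Neither loss involves a chaining function or a centre, and neither has to be c.n.d.\ for the following result to apply.

\begin{coro}\label{cor:tw}
Consider distributions on $\R^d$ with finite first moment.
\begin{enumerate}
\item[(i)] If $1/K\leq w\leq1$, then $\rho_w$ has a strictly fair extension with at most $Cd^{1/4}\sqrt{K+\log d}$ members.
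\item[(ii)] The loss $\rho_A$ has a fair extension with at most $Cd^{1/4}\sqrt{1+\log d}$ members that is localising and strictly locally proper. That is, $S(P,y)$ depends on $P$ only through its restriction to $A$, and $S(P,Q)=S(Q,Q)$ only if $P$ and $Q$ agree on $A$.
\end{enumerate}
\end{coro}

\subsection{The maximum error}

When an impact can be triggered at any one of $d$ locations or lead times, the relevant loss may be the largest error. The ensemble size then has to grow with $d$, at essentially the rate given by Theorem \ref{thm:general}.

\begin{theorem}\label{thm:max}
Let $L(z,y)=\|z-y\|_\infty$ on $\R^d$, with $d\geq2$. Then
\[
\frac{c\,d^{1/4}}{\sqrt{\log d}}\leq M(L)\leq C\,d^{1/4}\sqrt{\log d}.
\]
The upper bound is achieved by a score that is strictly fair for distributions with finite first moment.
\end{theorem}

The lower bound adapts the martingale argument with which \citet{EMN19} establish metric cotype \citep{MN08} for barycentric metric spaces. Here, mixtures of forecasts play the role of barycentres.

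\section{Discussion}\label{sec:disc}

Conditional negative definiteness is exactly the condition for a loss to have a fair extension with two members. With larger ensembles, every weighted distance on a doubling space has a strictly fair extension, as do its powers below two. A user can thus choose such a loss on the basis of impacts, and the cost of that choice appears in the number of members.

\bigskip

There are several limitations. Fairness here assumes independent members, and the constants have not been optimised. The scores in Theorem \ref{thm:general} are infinite series that depend on a choice of partitions, and a loss does not determine how widely dispersed forecasts are ranked. The score in Theorem \ref{thm:ow} is a finite polynomial in the weights and kernel values, and is controlled for all forecasts, but we have not studied its sampling variance or its performance on data.

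\bigskip

Two mathematical questions remain. The first is to characterise the weighted distances whose squares have fair extensions. The second concerns metrics on $n\geq3$ points, for which Theorem \ref{thm:general} gives $M(\rho)\leq C\sqrt{\log n\,\log\log n}$. We do not know whether the power of $\log n$ is optimal.

\begin{thebibliography}{99}

\bibitem[Allen et al.(2022)]{AGZ}
Allen, S., Ginsbourger, D., and Ziegel, J. (2022). Evaluating forecasts for high-impact events using transformed kernel scores. arXiv:2202.12732.

\bibitem[Assouad(1983)]{Ass83}
Assouad, P. (1983). Plongements lipschitziens dans $\R^n$. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 111:429--448.

\bibitem[Borwein and Erd\'elyi(1995)]{BE95}
Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

\bibitem[Brehmer and Gneiting(2020)]{BG20}
Brehmer, J. R. and Gneiting, T. (2020). Properization: constructing proper scoring rules via Bayes acts. \emph{Annals of the Institute of Statistical Mathematics}, 72:659--673.

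\bibitem[Eskenazis et al.(2019)]{EMN19}
Eskenazis, A., Mendel, M., and Naor, A. (2019). Nonpositive curvature is not coarsely universal. \emph{Inventiones Mathematicae}, 217:833--886.

\bibitem[Ferro(2014)]{Ferro}
Ferro, C. A. T. (2014). Fair scores for ensemble forecasts. \emph{Quarterly Journal of the Royal Meteorological Society}, 140:1917--1923.

\bibitem[Frongillo et al.(2022)]{FKW}
Frongillo, R., Kimpara, D., and Waggoner, B. (2022). Proper losses for discrete generative models. arXiv:2211.03761.

\bibitem[Gneiting(2012)]{Gne12}
Gneiting, T. (2012). On the Cover--Hart inequality: what's a sample of size one worth? arXiv:1206.3381.

\bibitem[Gneiting and Raftery(2007)]{GR07}
Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378.

\bibitem[Gneiting and Ranjan(2011)]{GRan11}
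Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. \emph{Journal of Business \& Economic Statistics}, 29:411--422.

\bibitem[Hilfiker et al.(2026)]{HBS26}
Hilfiker, L., Cincera Brack, N., and Sterchi, M. (2026). Strictly proper scoring rules for node selection tasks on graphs. arXiv:2611.03274.

\bibitem[Holzmann and Klar(2017)]{HK17}
Holzmann, H. and Klar, B. (2017). Focusing on regions of interest in forecast evaluation. \emph{Annals of Applied Statistics}, 11:2404--2431.

\bibitem[Lerch et al.(2017)]{Lerch17}
Lerch, S., Thorarinsdottir, T. L., Ravazzolo, F., and Gneiting, T. (2017). Forecaster's dilemma: extreme events and forecast evaluation. \emph{Statistical Science}, 32:106--127.

\bibitem[Mendel and Naor(2008)]{MN08}
Mendel, M. and Naor, A. (2008). Metric cotype. \emph{Annals of Mathematics}, 168:247--298.

\bibitem[Misiewicz(1989)]{Mis89}
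Misiewicz, J. K. (1989). Positive definite norm dependent functions on $\ell^\infty$. \emph{Statistics \& Probability Letters}, 8:255--260.

\bibitem[Venet(2016)]{Venet}
Venet, N. (2016). On the existence of fractional Brownian fields indexed by manifolds with closed geodesics. arXiv:1612.05984.

\bibitem[Waghmare and Ziegel(2025)]{WZ25}
Waghmare, K. and Ziegel, J. (2025). Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.

\end{thebibliography}

\section*{Appendix}

For distributions $P$ and $Q$, we write $P_t=(1-t)P+tQ$, $0\leq t\leq1$.

\subsection*{Proof of Proposition \ref{prop:structure}}

Suppose that $L\in\mathcal L_M$, with scoring rule $S$, and put $H(P)=S(P,P)$. On the distributions supported on a given finite set, $H$ is a polynomial of degree at most $M+1$. It is concave, being the minimum of the affine functions $S(P',\cdot)$. Let $f(t)=H(P_t)$. For $0<t<1$, the affine function $u\mapsto S(P_t,P_u)$ lies above $f$ and touches it at $t$. Hence
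\begin{equation}\label{eq:tangent}
S(P_t,Q)=f(t)+(1-t)f'(t),
\end{equation}
and this extends to $t\in[0,1]$ by continuity. The left side has degree at most $M$, while the coefficient of $t^{M+1}$ on the right is $-M$ times that of $f$. Thus $H$ has degree at most $M$ on every segment, and so has degree at most $M$.

After homogenising, $H(P)=\E_P[h(X_1,\dots,X_M)]$ for a symmetric function $h$. It is given by the polarisation formula
\begin{equation}\label{eq:polar}
h(x_1,\dots,x_M)=\frac1{M!}\sum_{\emptyset\neq I\subset\{1,\dots,M\}}(-1)^{M-|I|}|I|^M\,H\Big(\frac1{|I|}\sum_{i\in I}\delta_{x_i}\Big),
\end{equation}
so it is measurable and does not depend on the finite set. We have $h(z,\dots,z)=L(z,z)=0$, and Equation \ref{eq:tangent} with $P=\delta_z$, $Q=\delta_y$ and $t=0$ gives $L(z,y)=Mh(z,\dots,z,y)$.

\bigskip

Conversely, let $h$ be as in (i). The concave function $H$ vanishes at Dirac measures and lies below its tangent at $\delta_z$. For finitely supported $P$ and every $z$, this gives
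\begin{equation}\label{eq:Hbound}
0\leq H(P)\leq\E_P[L(z,X)].
\end{equation}
By Equation \ref{eq:polar},
\begin{equation}\label{eq:hbound}
|h(x_1,\dots,x_M)|\leq C_M\sum_{i=1}^ML(z,x_i),
\end{equation}
so $h$ is integrable under any product of elements of $\mathcal M_L$. Let $P^n$ and $Q^n$ be the empirical measures of independent samples of size $n$ from $P,Q\in\mathcal M_L$. Then $\E[H((1-t)P^n+tQ^n)]\to H(P_t)$, since the terms with a repeated sample index have total weight $O(1/n)$ and bounded expectations. Hence concavity and Equation \ref{eq:Hbound} hold on all of $\mathcal M_L$. The score in Equation \ref{eq:score} extends $L$, and satisfies
\[
S(P,Q)=f(0)+f'(0)\geq f(1)=S(Q,Q).
\]
This proves (i).

If $L=\sum_jL_j$ with $L_j\in\mathcal L_M$, the corresponding series $\sum_jh_j$ converges absolutely by Equation \ref{eq:hbound}, and its sum satisfies the conditions in (i). This proves (ii). For $M=2$, we must have $h=L/2$. Symmetry of $h$ and concavity of $H$ then say that $L$ is c.n.d., and Equation \ref{eq:score} has expectation $S_L(P,y)$. This proves (iii).

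\subsection*{Proof of Proposition \ref{prop:necessary}}

We prove a lemma that is used again below. For $P,Q\in\mathcal M_L$, define
\[
D(P,Q)=S(P,Q)-H(Q),\qquad J(P,Q)=H(P_{1/2})-\tfrac12H(P)-\tfrac12H(Q).
\]
For signed measures $\mu,\nu$ of total mass zero in the span of $\mathcal M_L$, put
\[
G_P(\mu,\nu)=-M(M-1)\int h\dd(\mu\otimes\nu\otimes P^{M-2}),\qquad G_P(\mu)=G_P(\mu,\mu).
\]
This bilinear form is positive semi-definite. Indeed, $\mu$ is a multiple of some $Q-Q'$. Concavity gives non-negativity at $(1-2u)P+uQ+uQ'$ for small $u>0$, and we let $u\to0$. Differentiation shows that, for $R\in\mathcal M_L$,
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm dt}S(P_t,R)=-G_{P_t}(Q-P,R-P_t).
\end{equation}

\begin{lemma}\label{lem:markov}
Let $P,Q,R\in\mathcal M_L$ and $g(t)=G_{P_t}(Q-P)$. Then
\begin{gather}
g(0)\leq M^2D(P,Q),\qquad\int_0^1g\leq M^2D(P,Q),\qquad\int_0^1g\leq4M^2J(P,Q),\label{eq:g}\\
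\Big|\sqrt{D(P,R)}-\sqrt{D(Q,R)}\Big|\leq\min\Big\{\frac{M^2}2\sqrt{D(P,Q)},\ M\sqrt{6J(P,Q)\log M}\Big\}.\label{eq:triangle}
\end{gather}
\end{lemma}

\begin{proof}
Markov's inequality states that a polynomial of degree at most $M$ that maps $[0,1]$ into an interval of length $b$ has derivative bounded by $M^2b$ on $[0,1]$ \citep[Chapter 5]{BE95}. With $f(t)=H(P_t)$, we have $g=-f''$. We apply the inequality three times.

The polynomial $D(P_t,Q)$ decreases from $D(P,Q)$ to zero, with derivative $-(1-t)g(t)$. This gives the first bound in Equation \ref{eq:g}. The polynomial $f(0)+tf'(0)-f(t)$ increases from zero to $D(P,Q)$, and its derivative at one is $\int g$. This gives the second. The concave polynomial $k(t)=f(t)-(1-t)f(0)-tf(1)$ takes values in $[0,2J]$, where $J=J(P,Q)$, and $\int g=k'(0)-k'(1)$. This gives the third.

By Equation \ref{eq:deriv}, the Cauchy--Schwarz inequality, and the first bound applied to the pair $(P_t,R)$,
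\[
\Big|\frac{\mathrm d}{\mathrm dt}D(P_t,R)\Big|\leq M\sqrt{g(t)}\sqrt{D(P_t,R)}.
\]
The left side of Equation \ref{eq:triangle} is therefore at most $(M/2)\int\sqrt g$. We have $(\int\sqrt g)^2\leq\int g\leq M^2D(P,Q)$. Also, let $\omega(t)=\min(t,1-t)+M^{-2}$. Since $\int\min(t,1-t)g(t)\dd t=2J$,
\[
\Big(\int\sqrt g\Big)^2\leq\int\omega g\int\frac1\omega\leq6J\cdot2\log(1+M^2/2)\leq24J\log M.\qedhere
\]
\end{proof}

As $\int g=D(P,Q)+D(Q,P)$, the second bound in Equation \ref{eq:g}, for $P=\delta_z$ and $Q=\delta_y$, gives Equation \ref{eq:asym}. Equation \ref{eq:cont} follows from Equation \ref{eq:triangle}, because $D(P,\delta_y)=S(P,y)$ and $D(\delta_z,P)\leq\E_P[L(z,X)]$.

\subsection*{Proof of Proposition \ref{prop:blocks}}

We need a form of the classical Chebyshev approximation to the reciprocal.

\begin{lemma}\label{lem:cheb}
For $\eta>0$ and $\kappa\geq1$, there is a polynomial $p$ of degree at most $C_\eta\sqrt\kappa$ such that $p(x)-1/x$ and its first two derivatives are bounded in absolute value by $\eta x^{-6}$ on $[1,\kappa]$.
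\end{lemma}

\begin{proof}
Let $T_n$ be the Chebyshev polynomial of degree $n\geq\sqrt\kappa$, and put $a=n/\sqrt\kappa$. Since $T_n(1)=1$ and $T_n'(1)=n^2$,
\[
R(x)=\frac{1-T_n(1-x/\kappa)}{a^2x}
\]
is a polynomial with $R(0)=1$. The numerator is $1-\cos n\vartheta$, where $\vartheta=\arccos(1-x/\kappa)$ has derivative $\{x(2\kappa-x)\}^{-1/2}$. On $[1,\kappa]$, both $|\vartheta'|$ and $|\vartheta''|$ are at most $\kappa^{-1/2}$. Hence $|R^{(j)}(x)|\leq Ca^{j-2}/x$ there, for $j=0,1,2$.

Let $p=(1-R^5)/x$, a polynomial of degree less than $5n$. The error $R^5/x$ and its first two derivatives are bounded by $Ca^{-8}x^{-6}$. It suffices to take $n=\lceil a_0\sqrt\kappa\rceil$ with $a_0$ large in terms of $\eta$.
\end{proof}

Suppose that $\Psi(P)$ is the expectation of a measurable function of $M$ independent draws from $P$, and is convex on the finitely supported distributions. Applying Proposition \ref{prop:structure} to $H(P)=\E_P[\Psi(\delta_X)]-\Psi(P)$ shows that
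\[
L_\Psi(z,y)=\Psi(\delta_y)-\Psi(\delta_z)-\frac{\mathrm d}{\mathrm dt}\Psi\big((1-t)\delta_z+t\delta_y\big)\Big|_{t=0}
\]
belongs to $\mathcal L_M$. This expression is linear in $\Psi$. Write $\bar a=\E_P[a(X)]$, and similarly for other functions. If $ab=0$, then $\bar a\bar b$ vanishes at every Dirac measure, and the map $\Psi\mapsto L_\Psi$ acts as follows:
\begin{equation}\label{eq:rules}
\bar a^2\mapsto(a(z)-a(y))^2,\qquad-\bar a^2\bar b\mapsto a(z)^2b(y),\qquad\bar a^2\bar b^j\mapsto0\quad(j\geq2).
\end{equation}

\bigskip

For (i), take $p$ from Lemma \ref{lem:cheb} with $\kappa=1+3\lambda$ and a small universal $\eta$, and put $q=1+p$. On $[1,\kappa]$, we have $q>0$ and
\[
qq''-2(q')^2=2x^{-3}+O(\eta x^{-6})>0.
\]
Hence $(u,x)\mapsto u^2q(x)$ has a positive semi-definite Hessian on $\R\times[1,\kappa]$. Moreover, $\chi=-q'(1)/q(1)\geq1/3$, so $1+\bar b/\chi\in[1,\kappa]$. The function
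\[
\Psi(P)=\bar a^2\,q(1+\bar b/\chi)/q(1)
\]
is therefore convex, and its degree is at most $C\sqrt\lambda$. It equals $\bar a^2-\bar a^2\bar b$ plus multiples of $\bar a^2\bar b^j$ with $j\geq2$. Equation \ref{eq:rules} gives the claim.

\bigskip

For (ii), let $v=P(\psi=0)$, and let $\bar a=(\bar a_i)\in\ell_2$. Then $0\leq\bar b_i\leq v\leq1$ and $\|\bar a\|\leq\bar\psi$. Put
\[
\Psi(P)=\sum_i\bar a_i^2(\bar b_i-\theta)^2+3\theta^2\|\bar a\|^2+6v^2\|\bar a\|^2+84\bar\psi^2(v^2+7).
\]
By the Cauchy--Schwarz inequality, this is the expectation of a bounded function of four draws, and the sums can be differentiated termwise along a segment. For affine functions $f$ and $g$ of one variable,
\[
(f^2g^2)''=2(f'g)^2+8(f'g)(fg')+2(fg')^2\geq\max\{-6(f'g)^2,\ (f'g)^2-14(fg')^2\}.
\]
Since $(\bar b_i-\theta)^2\leq v^2+\theta^2$, the second derivatives of the four terms of $\Psi$ along a segment are at least
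\[
-6(v^2+\theta^2)\|\bar a'\|^2,\qquad6\theta^2\|\bar a'\|^2,\qquad6v^2\|\bar a'\|^2-84\|\bar a\|^2(v')^2,\qquad84\bar\psi^2(v')^2,
\]
respectively. Their sum is non-negative, so $\Psi$ is convex. By Equation \ref{eq:rules},
\[
L_\Psi(z,y)=2\theta\sum_ia_i(z)^2b_i(y)+4\theta^2\sum_i(a_i(z)-a_i(y))^2+588(\psi(z)-\psi(y))^2.
\]
Dividing by $2\theta$ completes the proof.

\subsection*{Proof of Proposition \ref{prop:partition}}

A doubling space is separable. Take a maximal $r/4$-separated set $\{x_i\}$, and put $u_i(x)=(1-2\rho(x,x_i)/r)_+$. At each point, at most $2^{Cd}$ of these functions are non-zero, and one of them is at least $1/2$. Let $n=\lceil d\rceil$. Then $u=(u_i)$ is $(C/r)$-Lipschitz as a map into $\ell_{2n}$, and so is $v=u/\|u\|_{2n}$. Put $\varphi_i=v_i^n$. The squares sum to one, and H\"older's inequality gives
\[
\|\varphi(x)-\varphi(x')\|_2\leq n\|v(x)-v(x')\|_{2n}\,\|\max(v(x),v(x'))\|_{2n}^{n-1}\leq Cn\rho(x,x')/r.
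\]

On $\R$, the functions $\cos(\pi(t-j)/2)\one\{|t-j|<1\}$, $j\in\mathbb Z$, define a curve of speed $\pi/2$ on the unit sphere of $\ell_2$. Its $d$-fold tensor product has orthogonal partial derivatives, and is therefore $(\pi/2)$-Lipschitz for the Euclidean norm. Each component is supported on a cube of side two. For both norms, the product of the Lipschitz constant and the diameter of this cube is at most $\pi\sqrt d$. Rescaling gives every $r>0$.

\subsection*{Proof of Theorem \ref{thm:general}}

If $\beta<1$, then $\ell^\beta$ is a $K^\beta$-weighted distance for the metric $\rho^\beta$. This metric has partition constant $2\Lambda^\beta$, since $\min(2,t)\leq2t^\beta$. We may therefore assume that $1\leq\beta<2$.

For a function $F$ on $\X\times\X$, let $[F]$ be the least constant such that
\[
|F(z,y)-F(z',y)|\leq[F]\,\rho(z,z')\{\rho(z,y)+\rho(z',y)\}^{\beta-1}\qquad\text{for all }y\text{ and all }z\neq z'.
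\]
Equation \ref{eq:wd} implies $\ell\leq\rho$, and hence $[\ell^\beta]\leq\beta$. For $k\in\mathbb Z$, put $r_k=2^k$, and fix a partition $\varphi_k=(\varphi_{k,i})_i$ at scale $r_k$, omitting functions that vanish identically.

\bigskip

\emph{Step 1: auxiliary kernels.} For a tuple $T$ of at most three non-negative integers, the first of which is zero, put
\[
\Phi_k=\bigotimes_{n\in T}\varphi_{k+n},\qquad B_T(z,y)=\sum_{k\in\mathbb Z}r_k^\beta\|\Phi_k(z)-\Phi_k(y)\|^2.
\]
We claim that, uniformly in $T$,
\begin{equation}\label{eq:B}
B_T\leq C_\beta\Lambda^\beta\rho^\beta,\qquad[B_T]\leq C_\beta\Lambda^\beta\log\Lambda.
\end{equation}
The distance $\|\Phi_k(z)-\Phi_k(y)\|$ is at most $\min\{2,3\Lambda\rho(z,y)/r_k\}$, and it equals $\sqrt2$ if $\rho(z,y)>r_k$. Since $\beta<2$, summing two geometric series gives the first bound.

For the second, let $\tau=\rho(z,z')$ and $R=\rho(z,y)+\rho(z',y)$. If $R\leq4\tau$, the first bound suffices. Otherwise, $\rho(z,y)$ and $\rho(z',y)$ both exceed $R/4$, so the terms with $r_k\leq R/4$ cancel and
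\[
|B_T(z,y)-B_T(z',y)|\leq3\Lambda\tau\sum_{r_k>R/4}r_k^{\beta-1}\min\{4,3\Lambda R/r_k\}.
\]
There are $O(\log\Lambda)$ terms with $r_k\leq\Lambda R$, each at most $4(\Lambda R)^{\beta-1}$. The remaining terms sum to at most $C_\beta(\Lambda R)^{\beta-1}$. This proves Equation \ref{eq:B}.

We also choose 1-Lipschitz functions $g_n:\X\to[0,1]$, $n\geq1$, whose expectations determine a Borel probability measure. By the monotone class theorem, we can use positive multiples of the finite products of the functions $\min\{1,\rho(\cdot,x)\}$, with $x$ in a countable dense set. The bounded c.n.d.\ kernel
\[
B_*(z,y)=\sum_{n\geq1}2^{-n}(g_n(z)-g_n(y))^2
\]
satisfies $B_*\leq\rho^\beta$ and $[B_*]\leq2$. Its kernel score has divergence $\sum_n2^{-n}(\E_Pg_n-\E_Qg_n)^2$, and so is strictly proper.

\bigskip

\emph{Step 2: decomposing a loss into penalties.} Let $F$ be any loss with $[F]\leq A$, where $A\geq1$. Let $U_{k,i}=\{\varphi_{k,i}>0\}$, let $V_{k,i}$ be its open $r_k$-neighbourhood, and put
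\[
f_{k,i}(y)=\inf_{z\in V_{k,i}}F(z,y),\qquad F_k(z,y)=\sum_i\varphi_{k,i}(z)^2f_{k,i}(y).
\]
These functions are measurable, because $\X$ is separable and $F$ is continuous in $z$. The function $f_{k,i}$ vanishes on $V_{k,i}$, so $F_k(z,y)=0$ once $r_k>\rho(z,y)$. Also, $F_k\to F$ pointwise as $k\to-\infty$.

Let $I_k$ be the set of triples $\iota=(k,i,j)$ for which $U_{k,i}$ meets $U_{k+1,j}$. Choose a point $x_\iota$ in the intersection, and put
\[
a_\iota=\varphi_{k,i}\varphi_{k+1,j},\qquad b_\iota=f_{k,i}-f_{k+1,j}.
\]
We have $V_{k,i}\subset V_{k+1,j}$, and the larger set has diameter at most $6r_k$. Therefore
\begin{equation}\label{eq:b}
a_\iota b_\iota=0,\qquad0\leq b_\iota(y)\leq6Ar_k\{12r_k+2\rho(x_\iota,y)\}^{\beta-1}.
\end{equation}
Summing $F_k-F_{k+1}$ over $k$ gives
\begin{equation}\label{eq:decomp}
F(z,y)=\sum_{k\in\mathbb Z}\sum_{\iota\in I_k}a_\iota(z)^2b_\iota(y).
\end{equation}

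\bigskip

\emph{Step 3: the case $\beta=1$.} Here $b_\iota\leq6Ar_k$. Let $0<\varepsilon\leq1$. Apply Proposition \ref{prop:blocks}(i) to $a_\iota$ and $b_\iota/(\varepsilon r_k)$, multiply by $\varepsilon r_k$, and sum using Proposition \ref{prop:structure}(ii). This gives
\[
F+\varepsilon B_{(0,1)}\in\mathcal L_M\qquad\text{for }M\geq C\sqrt{A/\varepsilon}.
\]
Take $\varepsilon=c/(K\Lambda)$ and $F=\ell-\varepsilon B_{(0,1)}-\varepsilon B_*$. For small $c$, Equation \ref{eq:B} shows that $F$ is a loss with $[F]\leq A=1+(\log\Lambda)/K$. Hence $\ell-\varepsilon B_*\in\mathcal L_M$ for some $M\leq C\sqrt{\Lambda(K+\log\Lambda)}$. By Proposition \ref{prop:structure}, its extension is fair for all distributions with finite first moment. Adding the fair extension of $\varepsilon B_*$ gives a strictly fair extension of $\ell$.

\bigskip

\emph{Step 4: the case $1<\beta<2$.} Now $b_\iota$ may be unbounded, so we split it according to the distance from $x_\iota$. Fix an integer $N\geq1$, and put
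\[
b_\iota^0=b_\iota\one\{\rho(x_\iota,\cdot)\leq r_{k+N+1}\},\qquad b_\iota^n=b_\iota\one\{r_{k+n+1}<\rho(x_\iota,\cdot)\leq r_{k+n+2}\}\quad(n\geq N).
\]
Write $F=F^0+\sum_{n\geq N}F^n$ for the corresponding splitting of Equation \ref{eq:decomp}. With $A_n=120A\,2^{n(\beta-1)}$, Equation \ref{eq:b} gives $b_\iota^0\leq A_Nr_k^\beta$ and $b_\iota^n\leq A_nr_k^\beta$. As in Step 3,
\[
F^0+\varepsilon B_{(0,1)}\in\mathcal L_M\qquad\text{for }M\geq C\sqrt{A_N/\varepsilon}.
\]

Next, fix $k$, $n\geq N$, and a member $\psi$ of the partition $\varphi_{k+n}$. Consider those $\iota\in I_k$ for which $a_\iota\psi$ is not identically zero. If $\psi(y)>0$, then $\rho(x_\iota,y)\leq r_k+r_{k+n}\leq r_{k+n+1}$, so $b_\iota^n(y)=0$. We can therefore apply Proposition \ref{prop:blocks}(ii) to the functions $a_\iota\psi$ and $b_\iota^n/(A_nr_k^\beta)$, with $\theta=2^{-n\beta/2}$. Note that
\[
A_nr_k^\beta\theta=\varepsilon_nr_k^\beta,\qquad A_nr_k^\beta/\theta=\varepsilon_nr_{k+n}^\beta,\qquad\text{where }\varepsilon_n=120A\,2^{-n(1-\beta/2)}.
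\]
Multiplying by $A_nr_k^\beta$ and summing over $\psi$ and $k$ gives
\[
F^n+\varepsilon_n\big(2B_{(0,1,n)}+294B_{(0)}\big)\in\mathcal L_4.
\]
Consequently, $F+B\in\mathcal L_M$ for $M\geq\max\{4,C\sqrt{A_N/\varepsilon}\}$, where
\[
B=\varepsilon B_{(0,1)}+\sum_{n\geq N}\varepsilon_n\big(2B_{(0,1,n)}+294B_{(0)}\big)
\]
is the same for all losses $F$ with $[F]\leq A$.

Take $A=3$. Since $\sum_n\varepsilon_n<\infty$, Equation \ref{eq:B} lets us choose $\varepsilon$ and $N$, depending only on $K$, $\Lambda$ and $\beta$, such that
\[
B+\varepsilon B_*\leq(\rho/K)^\beta,\qquad[B+\varepsilon B_*]\leq1.
\]
Then $F=\ell^\beta-B-\varepsilon B_*$ is a loss with $[F]\leq3$, and so $\ell^\beta-\varepsilon B_*\in\mathcal L_M$. Its extension is fair for all distributions with a finite moment of order $\beta$. Adding the fair extension of $\varepsilon B_*$ completes the proof.

\subsection*{Proof of Theorem \ref{thm:main}}

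Part (i) follows from Theorem \ref{thm:general} and Proposition \ref{prop:partition}. For (ii), it suffices to treat $\beta=2$, since $\rho^{2/\beta}$ is a doubling metric whenever $\rho$ is and $\beta\geq2$. We construct a space on which a fair extension of $\rho^2$ would make the $\ell_1$ norm equivalent to a Hilbertian norm.

\bigskip

Put $r_k=4^{-k^2}$ for $k\geq1$, so that $\sum_{j\geq k}r_j\leq2r_k$ and $r_{k+1}/r_k\to0$. Let $\sigma_{k,n}$ be $1$ or $-1$ according as the $n$th binary digit of $k$, counted from the right, is zero or one. For each $N$, every sign pattern occurs as $(\sigma_{k,1},\dots,\sigma_{k,N})$ for infinitely many $k$. Let $\X$ be the disjoint union of $Z=\{-1,1\}^{\mathbb N}$ and $Y=\{y_1,y_2,\dots\}$. For distinct points, define
\[
\rho(z,z')=r_{\min\{k:z_k\neq z_k'\}},\qquad\rho(y_n,y_{n'})=r_{\min(n,n')},\qquad\rho(z,y_n)^2=1+\frac14\sum_{k\geq n}r_kz_k\sigma_{k,n}.
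\]
Both parts are ultrametric spaces of diameter $1/4$, and $\rho(z,y_n)^2\in[7/8,9/8]$. Moving $z$ or $y_n$ within its own part changes $\rho(z,y_n)^2$, and hence $\rho(z,y_n)$, by at most the distance moved. Thus $\rho$ is a metric. Each ball within $Z$ or $Y$ is a singleton or splits into two sets of at most $1/64$ of its diameter, so $\X$ is doubling.

\bigskip

Suppose that $\rho^2\in\mathcal L_M$. The function $h$ is bounded by Equation \ref{eq:hbound}, and Lemma \ref{lem:markov} applies to all Borel probability measures. Let $\xi$ be uniformly distributed on $Z$, and let $Q_k$ be its conditional distribution given $\xi_1,\dots,\xi_k$. Let $Q_k^+$ and $Q_k^-$ be the two possible values of $Q_k$ given $\xi_1,\dots,\xi_{k-1}$, and put $Q_{k,t}=(1-t)Q_k^-+tQ_k^+$. For a finitely supported signed measure $\nu=\sum_n\nu_n\delta_{y_n}$ of total mass zero, define the quadratic form
\[
\Gamma_k(\nu)=\E\int_0^1G_{Q_{k,t}}(\nu)\dd t.
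\]

First, $\Gamma_k(\nu)$ converges as $k\to\infty$. After scaling, we may write $\nu=R-R'$ for distributions $R,R'$ on $Y$. Then $-G_P(\nu)$ is a second directional derivative at the origin of
\[
(u,v)\mapsto H\big((1-u-v)P+uR+vR'\big).
\]
This is a polynomial of degree at most $M$. By interpolation, $G_P(\nu)$ is a linear combination of its values at the points $(i/M,j/M)$ with $i,j\geq0$ and $i+j\leq M$, with coefficients that do not depend on $P$. Each of these values is a bounded concave function $\Xi(P)$. Since $Q_{k,1/2}=Q_{k-1}$, concavity gives
\[
\E[\Xi(Q_k)]\leq\E\int_0^1\Xi(Q_{k,t})\dd t\leq\E[\Xi(Q_{k-1})].
\]
The sequence $\E[\Xi(Q_k)]$ is thus monotone and bounded, and the middle term converges. Hence $\Gamma=\lim_k\Gamma_k$ exists and is a quadratic form. Since $h$ is bounded, $\Gamma(\nu)\leq C_M\|\nu\|_1^2$.

\bigskip

Second, we bound $\Gamma$ from below. The support of $Q_k^\pm$ has diameter $r_{k+1}$. For $z$ in that support, Equation \ref{eq:cont} gives $S(Q_k^\pm,y_n)=\rho(z,y_n)^2+O(r_{k+1})$, with a constant depending only on $M$. For fixed $\nu$, and uniformly in $\xi$, it follows that
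\[
S(Q_k^+,\nu)-S(Q_k^-,\nu)=r_k\Big(\frac12\sum_n\sigma_{k,n}\nu_n+o(1)\Big)\qquad\text{as }k\to\infty.
\]
By Equation \ref{eq:deriv}, the left side equals $-\int_0^1G_{Q_{k,t}}(Q_k^+-Q_k^-,\nu)\dd t$. Equations \ref{eq:g} and \ref{eq:Hbound} give
\[
\int_0^1G_{Q_{k,t}}(Q_k^+-Q_k^-)\dd t\leq4M^2J(Q_k^-,Q_k^+)\leq4M^2H(Q_{k-1})\leq4M^2r_k^2.
\]
The Cauchy--Schwarz inequality now yields
\[
\Big(\frac12\sum_n\sigma_{k,n}\nu_n\Big)^2\leq4M^2\Gamma_k(\nu)+o(1).
\]
Letting $k\to\infty$ along indices for which the signs $\sigma_{k,n}$ match those of $\nu$, we obtain $\Gamma(\nu)\geq\|\nu\|_1^2/(16M^2)$.

Finally, average this bound over all signs in $\nu=\sum_{j=1}^N\pm(\delta_{y_{2j}}-\delta_{y_{2j-1}})$. The cross terms cancel, so
\[
\frac{4N^2}{16M^2}\leq\sum_{j=1}^N\Gamma(\delta_{y_{2j}}-\delta_{y_{2j-1}})\leq4C_MN.
\]
This is false for large $N$.

\subsection*{Proof of Corollary \ref{cor:char}}

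Equation \ref{eq:cont}, applied to $L^{2\theta}$ and $P=\delta_{z'}$, shows that (a) implies (b). Conversely, let $0<\theta<1$, and choose $\theta'\in(\theta/2,1/2)$. By (b), $\ell=L^{\theta'}$ is a weighted distance for the metric in Equation \ref{eq:metric}. This metric is comparable to $\ell$, and hence to $\rho^{\alpha\theta'}$, so it is doubling and has the same Borel sets as $\rho$. Theorem \ref{thm:main}(i), with $\beta=\theta/\theta'<2$, gives (a).

\subsection*{Proof of Theorem \ref{thm:ow}}

Part (ii) follows from Equation \ref{eq:asym}. For (i), multiply the weight by $K$, so that $1\leq w\leq K$. All the assertions are invariant under this scaling.

Fix $x_0\in\X$, and let $\phi$ be the canonical feature map of the positive definite kernel $\{\gamma(x,x_0)+\gamma(x',x_0)-\gamma(x,x')\}/2$. Then $\gamma(x,x')=\|\phi(x)-\phi(x')\|^2$. For $P\in\mathcal M_\gamma$, define
\[
\bar w=\E_P[w(X)],\qquad m=\E_P[\phi(X)],\qquad u=\E_P[w(X)\phi(X)],\qquad\Delta=u/\bar w-m,
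\]
where the vector-valued means are weak integrals. In this notation,
\[
S_\gamma(P,y)=\|\phi(y)-m\|^2,\qquad S_\gamma(P_w,y)=\|\phi(y)-u/\bar w\|^2.
\]

\bigskip

\emph{The entropy.} Put $\alpha=\varepsilon/21$. Take $p$ from Lemma \ref{lem:cheb} with $\kappa=K$ and $\eta\leq1$, and define on $[1,K]$
\[
q=p+\alpha p^2+\alpha p^3,\qquad\zeta(x)=x^2q(x)-x,\qquad f(x)=\frac1x+\frac1{\zeta(x)}.
\]
The function $\zeta(x)-\alpha(1+1/x)$ and its first two derivatives are $O(\eta x^{-4})$. If $\eta$ is small enough in terms of $\alpha$, then $\alpha/2\leq\zeta\leq3\alpha$, $|x\zeta'|\leq3\alpha$, and
\[
f''(x)=\frac2{x^3}-\frac2{\alpha(x+1)^3}+O_\alpha(\eta x^{-4})\leq-\frac2{x^3}+O_\alpha(\eta x^{-4})<0.
\]
Here we used $\alpha\leq1/16$ and $x+1\leq2x$. Define
\begin{align}
H(P)&=\E_P\big[w(X)\|\phi(X)-m\|^2\big]-q(\bar w)\|u-\bar wm\|^2\label{eq:H1}\\
&=\E_P\big[w(X)\|\phi(X)\|^2\big]-\|u\|^2/\bar w-\zeta(\bar w)\|\Delta\|^2.\label{eq:H2}
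\end{align}
By Equation \ref{eq:H1}, $H$ is the expectation of a measurable function of $M=\deg q+4\leq C_\varepsilon\sqrt K$ independent draws, and it vanishes at Dirac measures.

\bigskip

\emph{Concavity.} Maximising first over $a$ and then over $b$ shows that
\begin{equation}\label{eq:sup}
\frac{\|u\|^2}{\bar w}+\zeta(\bar w)\|\Delta\|^2=\max_{a,b}\Big\{2\langle a,u\rangle+2\langle b,m\rangle-\bar w\|a\|^2-2\langle a,b\rangle-f(\bar w)\|b\|^2\Big\}.
\end{equation}
Since $f$ is concave, each expression in braces is convex in $P$. Hence $H$ is concave, and Equation \ref{eq:score} defines a score that is fair with respect to $\mathcal M_\gamma$.

Suppose that $S(P,Q)=S(Q,Q)$. Then $H$ is affine on the segment from $P$ to $Q$, and so is the left side of Equation \ref{eq:sup}. Let $(a,b)$ be a maximiser at the midpoint. The corresponding convex function lies below this affine function and touches it at an interior point, so the two agree on the whole segment. It follows that $f(\bar w)\|b\|^2$ is affine there. By strict concavity of $f$, either $b=0$ or $\bar w$ is constant. The pair $(a,b)$ is a maximiser at every point of the segment, and the first-order condition in $b$ reads $m=a+f(\bar w)b$. In both cases, $m$ is constant, so $S_\gamma(P,Q)=S_\gamma(Q,Q)$. This proves the assertion on strict fairness.

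\bigskip

\emph{Comparison with the outcome-weighted score.} The score $S(P,y)$ is $H(P)$ plus the derivative of $H$ in the direction $\delta_y-P$. The first two terms of Equation \ref{eq:H2} contribute $w(y)\|\phi(y)-u/\bar w\|^2=\mathrm{ow}S_\gamma(P,y;w)$. With $\omega=w(y)/\bar w-1$, the derivatives of $\bar w$ and $\Delta$ are $\omega\bar w$ and $\omega(\phi(y)-u/\bar w)-\Delta$. Therefore
\[
S(P,y)-\mathrm{ow}S_\gamma(P,y;w)=\zeta(\bar w)\|\Delta\|^2-\omega\Big\{\bar w\zeta'(\bar w)\|\Delta\|^2+2\zeta(\bar w)\langle\Delta,\phi(y)-u/\bar w\rangle\Big\}.
\]
For a Dirac measure, $\Delta=0$, so the score extends $L$. In general, put $\Sigma=S_\gamma(P,y)+S_\gamma(P_w,y)$. Then
\[
\|\Delta\|^2\leq2\Sigma,\qquad2|\langle\Delta,\phi(y)-u/\bar w\rangle|\leq3\Sigma,\qquad\max(1,|\omega|)\leq w(y).
\]
The difference is thus at most $21\alpha w(y)\Sigma=\varepsilon w(y)\Sigma$ in absolute value.

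\subsection*{Proof of Corollary \ref{cor:tw}}

The function $\rho_w$ is a metric lying between $\|z-y\|_2/K$ and $\|z-y\|_2$, so it is a $K$-weighted distance. Part (i) follows from Theorem \ref{thm:general} and Proposition \ref{prop:partition}.

For (ii), $\rho_A$ is the quotient metric obtained by collapsing $A^c$ to a point. Let $(\varphi_i)$ be the Euclidean partition at scale $r$, and put
\[
\vartheta(x)=\frac\pi2\min\{1,2\,\mathrm{dist}(x,A^c)/r\}.
\]
The squares of $\cos\vartheta$ and of the functions $\varphi_i\sin\vartheta$ sum to one, and each of these functions is positive on a set of $\rho_A$-diameter at most $r$. Together, they form a map into $\ell_2$ that is constant on $A^c$ and has Euclidean Lipschitz constant at most $(\pi\sqrt d+\pi)/r$. It therefore obeys the same Lipschitz bound for $\rho_A$, and the quotient has partition constant $2\pi\sqrt d$.

Apply Theorem \ref{thm:general} with $K=\beta=1$ on the quotient, and compose the score with the quotient map. This map is a homeomorphism on $A$, so two distributions have the same image exactly when they agree on $A$. Both assertions follow.

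\subsection*{Proof of Theorem \ref{thm:max}}

The upper bound is Theorem \ref{thm:general} with $K=\beta=1$ and $\Lambda=\pi\sqrt d$.

For the lower bound, let $M=M(L)$, $T=\lceil\sqrt d\rceil$ and $N=dT$. For $x\in\mathbb Z^d$ and $0\leq i\leq d$, let $P_x^i$ be the uniform distribution on $x+\{0,1\}^i\times\{0\}^{d-i}$. By Equation \ref{eq:Hbound}, $0\leq H(P_x^i)\leq1$. Also, $P_x^i$ is the equal mixture of $P_x^{i-1}$ and $P_{x+e_i}^{i-1}$, where $e_i$ is the $i$th unit vector. Averaging over $x\in\{1,\dots,N\}^d$ gives
\[
\E_x\big[J(P_x^{i-1},P_{x+e_i}^{i-1})\big]\leq\E_x[H(P_x^i)]-\E_x[H(P_x^{i-1})]+1/N.
\]
The right sides sum to at most two over $i=1,\dots,d$, so the left side is at most $2/d$ for some $i$. Divide the grid into runs of $T$ consecutive points in the direction $e_i$. For some run, starting at $x$, the distributions $Q_j=P_{x+je_i}^{i-1}$ satisfy
\[
\sum_{j=0}^{T-1}J(Q_j,Q_{j+1})\leq2T/d.
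\]

Put $y=x+Te_i$. Equation \ref{eq:Hbound} gives $J(\delta_x,Q_0)\leq1$ and $J(Q_T,\delta_y)\leq1$. Apply Equation \ref{eq:triangle}, with $R=\delta_y$, to each step of the chain $\delta_x,Q_0,\dots,Q_T,\delta_y$. Since $D(\delta_x,\delta_y)=T$ and $T^2\leq4d$,
\[
\sqrt T\leq M\sqrt{6\log M}\,\Big(2+\sqrt{2T^2/d}\Big)\leq5M\sqrt{6\log M}.
\]
Hence $\sqrt d\leq150M^2\log M$. If $M\leq d$, this gives the stated lower bound. If $M>d$, the bound is immediate.

\end{document}
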